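# Sampling-Based Design of Continuous Controllers for Data-Driven Systems: Undecidability and Mesh Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito and Fujimoto verify robust Lyapunov inequalities on a mesh. They show that a fine enough mesh certifies an optimized controller whenever the design family contains a feasible one. We ask whether the family and the mesh can be chosen in advance. Throughout, feedback is continuous and static, and a gap separates feasible from infeasible instances.

For a given Lyapunov function, a Lipschitz model, inputs in a box, and fixed dimensions, design takes polynomial time if there is one input or one state. It is undecidable in all other dimensions. The hard instances are Gaussian process models of a planar saturated integrator that differ only in their data locations and length scale. On the feasible ones, no computable function of the number of data bounds the size of a mesh that interpolates the controller to within $1/8$. When the Lyapunov function is also designed, undecidability extends to control-affine systems with five states, two unconstrained inputs, polynomial drift, a state-dependent input gain, and constant uncertainty.

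## 1 Introduction

A Gaussian process (GP) model of a plant provides a nominal vector field and an error bar. A controller can be certified by checking a Lyapunov inequality against that error bar at finitely many states [2, 3]. Ito and Fujimoto [1] carry out this check with margins of order $\tau^2$, where $\tau$ is the sampling interval. Their Theorem 10 extends the method to design: under feasibility and regularity assumptions on a parametric family, optimization on a sufficiently fine mesh produces a certified controller. How rich the family and how fine the mesh must be is left open.

Three lines of work bear on this question. First, a robustness gap usually makes such problems decidable. This holds for bounded sentences over the reals [4], and for synthesis by finite abstractions, where controllers may be discontinuous [5]. Second, continuous feedback faces topological obstructions [6, 7, 8]. For control-affine systems these disappear once a control Lyapunov function is known [9]. Third, static output feedback for linear systems is NP-hard [10] and can require gains of exponential bit length [11], but it remains decidable. We know of no earlier undecidability result for continuous state feedback that survives a gap.

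We show that a gap does not suffice. The GP error bar is small only near the data, so the graph of the controller must stay near the data. The shape of the data set can then encode the word problem of a group. Our contributions are as follows.

1. Section 3: For each word in a finitely presented two-generator group, we construct a subset of $\mathbb R^2\times\mathbb R^2$. A continuous graph can stay near it only if the word is trivial, and must then oscillate at least in proportion to the area of the word (Theorem 1).
2. Section 4.2: For a given Lyapunov function, we determine all dimensions in which design is decidable (Theorems 2 and 3, Corollary 1). We also bound from below the size of any mesh that resolves the controller (Corollary 2).
3. Section 4.3: We show that the existence of a robust control Lyapunov function is undecidable for control-affine systems with five states and two unconstrained inputs (Theorem 4).

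Several ingredients come from elsewhere. Undecidability is known for the extension of continuous maps [12], for robust roots of systems of equations [13], and for distributed tasks [14]. As in [14], the problem of contracting a loop in a 2-complex would give hard instances if enough inputs were available to embed the complex. Two inputs need another argument, because planar domains have free fundamental groups. We use Mihailova's subgroup [15], whose distortion is governed by area [16], together with point pushing [17] and a weighted form of Brooks's counting quasimorphisms [18]. The closest construction we know is Liberman and Teicher's proof that Hurwitz equivalence is undecidable [19]; the solvability half of Lemma 2 is a Hurwitz-move argument of the same kind. Turning undecidability into noncomputable geometric size is an idea of Nabutovsky [20].

***Remainder of this paper:*** Section 2 states the problems, Section 3 develops the main tool, and Section 4 applies it. Section 5 gives an explicit example, and Section 6 concludes.

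***Tips for readers:*** Section 4 uses only Section 3.1 and needs no further group theory.

***Notation:***

- $|\cdot|$ is the Euclidean norm, and $|w|$ is the length of a word $w$.
- $\operatorname{dist}$ is distance in the norm $\|\cdot\|_\infty$.
- $t_+:=\max\{t,0\}$.
- A real function *alternates $k$ times with amplitude $a$* on a segment if, for some constant $c$, it is alternately $\ge c+a$ and $\le c-a$ at $k$ successive points.

## 2 Problem setting

### 2.1 Target systems

Consider $\dot x=f(x,u)$, with $x$ in a box $X\subset\mathbb R^n$ and $u\in\mathbb R^{n_u}$. As in [1], a model is a pair $(\mu,\sigma)$ of continuous maps such that $|f_j-\mu_j|\le\sigma_j$ for each $j$. For a $C^1$ function $V$ and a controller $u(\cdot)$, put

$$
H(x,u):=\nabla V(x)^\top\mu(x,u)+\sum_{j=1}^n|\partial_jV(x)|\,\sigma_j(x,u),\qquad W(x):=H(x,u(x)).
$$

Let $\hat X\subset X$ be a candidate region that is a finite union of simplexes.

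**Definition 1 (Design).** A *design* is a pair $(V,u)$ with $V\in C^1$ and $u$ continuous, such that $V>0$ and $W<0$ on $\hat X$.

**Definition 2 (Meshes and margins [1]).** A *mesh* is a triangulation, and $\tau$ is its largest edge length. The linear interpolation of a function $\xi$ is $\xi^{\mathrm I}$. Nonnegative numbers $\underline m,\overline m$ are *margins* of $\xi$ if $-\underline m\le\xi-\xi^{\mathrm I}\le\overline m$ everywhere.

### 2.2 Main problems

Functions are supplied as algorithms that evaluate them to any precision. In both problems, either answer is acceptable for instances inside the gap.

***Problem 1 (Given Lyapunov function):*** The data are a model, a function $V$ positive on $\hat X$, an input box $U$, a gap $\eta>0$, and a $\|\cdot\|_\infty$-Lipschitz constant $L$ of $H$ on $\hat X\times U$. Find a continuous $u:\hat X\to U$ with $W<0$, or report correctly that none achieves $W\le-\eta$.

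***Problem 2 (Joint design):*** The data are a model and a compact set $X_0$ with $X\setminus\hat X\subset X_0\subset X$. Find a design satisfying

$$
\max_{X_0}V<\min_{\partial X}V, \tag{1}
$$

or report correctly that no such design exists for the model $(\mu,2\sigma)$.

By [1, Proposition 1], condition (1) places $X_0$ inside the certified region of attraction.

## 3 Proposed method: Encoding words by continuous selections

Both undecidability proofs pass through the following problem.

***Problem 3:*** Given a compact set $E\subset[0,1]^2\times\mathbb R^2$, find a continuous $v:[0,1]^2\to\mathbb R^2$ whose graph is close to $E$.

### 3.1 Summary of results on Problem 3

Fix a presentation $G=\langle a_1,a_2\mid R_1,\dots,R_k\rangle$ and put $s:=k+2$. Let $F$ be the free group on $a_1,a_2$. If $w=1$ in $G$, then $\operatorname{Area}(w)$ is the least number of conjugates of the $R_i^{\pm1}$ whose product is $w$ in $F$. We use three classical facts.

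- **(F1)** Some such presentation has an undecidable word problem [21, Chapter IV].
- **(F2)** For that presentation, no computable function of $|w|$ bounds $\operatorname{Area}(w)$ over the trivial words [22].
- **(F3)** The first-order theory of the real field is decidable [23].

**Theorem 1 (Sets that encode words).** There are a rational $c\in(0,1]$ and an algorithm that maps each word $w$ to a compact semialgebraic set $E_w\subset[0,1]^2\times[-1,1]^2$ with the following properties. Every fiber of $E_w$ is nonempty, and the fibers over the boundary of the square equal $\{0\}$. With $r:=c/(1+|w|)$:

(i) If $w=1$ in $G$, then $E_w$ contains the graph of a continuous map on $[0,1]^2$.

(ii) Suppose that $v:[0,1]^2\to\mathbb R^2$ is continuous and $\operatorname{dist}((q,v(q)),E_w)\le r$ for all $q$. Then $w=1$ in $G$, and $v_1$ alternates at least $\operatorname{Area}(w)/s$ times with amplitude $1/8$ on some vertical segment.

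*Proof.* See Appendix C. ∎

Let $\bar E_w$ be $E_w$ together with all points $(q,0)$ with $q\notin[0,1]^2$. A point lying over the square has the same distance to $\bar E_w$ as to $E_w$.

### 3.2 Details of the moving punctures

Place four fixed punctures at $\pm(4,2)$ and $\pm(4,-2)$ in the $v$-plane. Add two mobile punctures that rest at $\pm(4,0)$. Call this six-point set $\Pi_0$.

Identify $a_1$ and $a_2$ with the counterclockwise boundary loops of $[2,6]\times[0,4]$ and $[2,6]\times[-4,0]$, based at $(4,0)$. For a pair of words $\gamma=(g,g')$, move the right mobile puncture along $g$, and the left one along the image of $g'$ under $v\mapsto-v$. Each moves at constant speed for $t\in[0,1]$. Write $\Pi_\gamma(t)$ for the resulting configuration. The punctures always have mutual distance at least $2$ and satisfy $|v_1|\ge2$.

Cutting along $v_1=0$ gives

$$
\Gamma:=\pi_1(\mathbb R^2\setminus\Pi_0,0)=\Gamma_+*\Gamma_-,
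$$

where each factor is free of rank three. Every $h\in\Gamma$ is uniquely a product of nontrivial elements taken alternately from the two factors. These are its *syllables*, and their number is $\operatorname{syl}(h)$.

Let $c_+\in\Gamma_+$ be the loop that runs straight from $0$ to $(3,0)$, goes counterclockwise around $[3,5]\times[-1,1]$, and returns. Let $c_-\in\Gamma_-$ be its image under $v\mapsto-v$.

**Lemma 1 (Transport of loops).** There is a right action $h\mapsto h^\gamma$ of $F\times F$ on $\Gamma$ by automorphisms, with the first copy of $F$ acting on $\Gamma_+$ and the second on $\Gamma_-$, such that:

(i) Two loops based at $0$, with classes $h$ and $h'$, are joined by a based homotopy that avoids $\Pi_\gamma(t)$ at each time $t$ if and only if $h'=h^\gamma$.

(ii) The map $\gamma\mapsto(c_+^\gamma,c_-^\gamma)$ is injective, and no $c_+^\gamma$ is the inverse of any $c_+^{\gamma'}$.

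*Proof.* See Appendix A. ∎

### 3.3 Details of the group equation

List the pairs $(a_1,a_1),(a_2,a_2),(R_1,1),\dots,(R_k,1)$ as $\gamma_1,\dots,\gamma_s$. Put

$$
\gamma_0:=(w,1),\qquad M:=12s+31,\qquad b:=(c_+c_-)^M .
$$

Consider the following equation in the unknowns $l,l',h_1,\dots,h_s\in\Gamma$:

$$
(l\,b\,l^{-1})^{\gamma_0}\;h_1^{-1}h_1^{\gamma_1}\cdots h_s^{-1}h_s^{\gamma_s}=l'\,b\,l'^{-1}. \tag{2}
$$

**Lemma 2 (Solvability and size).** Equation (2) is solvable if and only if $w=1$ in $G$. Every solution satisfies $\sum_i\operatorname{syl}(h_i)\ge\operatorname{Area}(w)$.

*Proof.* See Appendix B. ∎

### 3.4 Details of the set $E_w$

We first work over the rectangle $\mathcal R=[-6,4s+8]\times[-4,4]$, with points $q=(t,y)$. Let $Z\subset\mathcal R$ be the union of

- the boundary $\partial\mathcal R$;
- the *slits* $[4i,4i+1]\times\{0\}$ for $i=1,\dots,s$;
- the *blocks* $[-3,-2]\times[-1,1]$ and $[4s+4,4s+5]\times[-1,1]$.

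Put $P:=\{q\in\mathcal R:\operatorname{dist}(q,Z)\le1\}$ and $\Omega:=\{q\in\mathcal R:\operatorname{dist}(q,Z)\ge1\}$. The components of $P$ are at distance at least $1$ from one another.

Over $P$ we prescribe the value of $v$. Let $\beta:\mathbb R\to\mathbb R^2$ be a rational piecewise linear map that vanishes outside $[-1,1]$ and traverses $b$ on $[-1,1]$. Its image has distance at least $1$ from $\Pi_0$. With $\chi(t):=\min\{1,t_+\}$, define

$$
v_0(t,y):=\begin{cases}\chi(t+3)\,\beta(y)&\text{on the component of the left block},\\ \chi(4s+5-t)\,\beta(y)&\text{on the component of the right block},\\ 0&\text{on the other components of }P.\end{cases}
$$

Outside the interiors of the blocks, $v_0$ takes values in the image of $\beta$.

Over $\Omega$ we require $v$ to avoid the punctures

$$
\Pi(t,y):=\begin{cases}\Pi_{\gamma_0}(t)&0\le t\le1,\\ \Pi_{\gamma_i}(t-4i)&4i\le t\le4i+1,\ y>0,\ 1\le i\le s,\\ \Pi_0&\text{otherwise.}\end{cases}
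$$

This configuration is continuous off the slits. Set

$$
E:=\{(q,v_0(q)):q\in P\}\ \cup\ \{(q,v):q\in\Omega,\ \|v\|_\infty\le8,\ \operatorname{dist}(v,\Pi(q))\ge\tfrac12\}. \tag{3}
$$

The set $E_w$ is obtained from $E$ by scaling $\mathcal R$ onto $[0,1]^2$ and dividing $v$ by $8$.

## 4 Answers to Problems 1 and 2

### 4.1 Overview

| Problem | Class | Result | Details |
|---|---|---|---|
| 1 | $n_u=1$ or $n=1$, dimensions fixed | polynomial time | Theorem 2 |
| 1 | any fixed $n\ge2$ and $n_u\ge2$ | undecidable | Corollary 1 |
| 1 and 2 | GP models, $n=n_u=2$ | undecidable | Theorem 3, Corollary 1 |
| 2 | control-affine, $n=5$, $n_u=2$ | undecidable | Theorem 4, Corollary 3 |

### 4.2 Answer to Problem 1: Design for a given Lyapunov function

**Theorem 2 (One input or one state).** Fix $n$ and $n_u$ with $\min\{n,n_u\}=1$. Given any mesh of $\hat X$ with $\tau\le\eta/(8L)$, Problem 1 can be solved with a number of operations and evaluations of $H$ that is polynomial in the number of simplexes and in $\operatorname{diam}(U)/\tau$. Any controller returned is piecewise linear and satisfies $W\le-\eta/4$. If $n_u=1$, it is linear on each simplex of the given mesh.

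*Proof.* See Appendix D. ∎

Now let $n=n_u=2$ and

$$
X=[-4,4]^2,\qquad \hat X=\{x\in X:\|x\|_\infty\ge1/10\},\qquad f(x,u)=\tanh u+g(x,u).
$$

Here $\tanh$ acts componentwise and $g$ is unknown. Write $z=(x,u)$ and use the kernel $k(z,z')=\exp(-|z-z'|^2/2\ell^2)$.

Suppose that the residual $g$ has been measured at $z_1,\dots,z_D$ and found to be zero at every one of them. A plant is *consistent* if each $g_j$ vanishes at these points and has norm at most $2$ in the reproducing kernel Hilbert space of $k$. The GP model with prior mean $\tanh u$ is

$$
\mu=\tanh u,\qquad\sigma_j=2\sigma_{\rm gp},\qquad\sigma_{\rm gp}(z)^2=1-k_D(z)^\top(K+\lambda I)^{-1}k_D(z), \tag{4}
$$

where $K=(k(z_d,z_{d'}))$, $k_D(z)=(k(z,z_d))$, and $\lambda=10^{-5}$. Every consistent plant satisfies $|f_j-\mu_j|\le\sigma_j$.

**Theorem 3 (GP data that encode words).** Fix $G$. An algorithm maps each word $w$ to a length scale $\ell$ and $D=O((1+|w|)^4)$ rational data points such that the model (4) has the following properties.

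(i) For $V=|x|^2/2$, the function $H$ is $O(1+|w|)$-Lipschitz. Every $x\in\hat X$ has an input $u$ with $H(x,u)\le-1/100$.

(ii) If $w=1$ in $G$, some polynomial controller with values in $[-9,9]^2$ achieves $W\le-1/100$ on $\hat X$ for this $V$. This holds even if $\sigma$ is doubled.

(iii) Let $u:X\to\mathbb R^2$ be continuous, and suppose that no consistent plant has a closed-loop equilibrium in $[1,2]^2$. Then $w=1$ in $G$, and $u_1$ alternates at least $\operatorname{Area}(w)/s$ times with amplitude $1/8$ on a segment.

*Proof.* See Appendix E. ∎

The hypothesis of (iii) holds for the controller of every design, because $W\ge0$ at an equilibrium of a consistent plant.

**Remark 1 (Contribution of Theorem 3).** The nominal plant, the Lyapunov function, and the gap do not depend on $w$. By (i), the pointwise control Lyapunov test always succeeds. The failure for $w\neq1$ is also not caused by a conservative certificate: every continuous controller then creates a spurious equilibrium for some consistent plant.

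**Corollary 1 (Dichotomy).** For fixed $n$ and $n_u$, Problem 1 is algorithmically solvable if and only if $n=1$ or $n_u=1$. Problem 2 is unsolvable for the models (4).

*Proof.* Theorem 2 gives solvability. For the converse, take $G$ from (F1), $U=[-9,9]^2$, and $\eta=1/100$. By Theorem 3, an algorithm for Problem 1 must return a controller if $w=1$ and must report infeasibility otherwise. It would therefore decide the word problem. Higher dimensions follow by adding states and inputs that do not enter $V$ or $H$. The same argument applies to Problem 2 with $X_0=[-2,2]^2$. ∎

**Corollary 2 (Mesh lower bound).** Let $(V,u)$ be any design for the model in Theorem 3. Every mesh of $X$ on which $u_1$ has both margins below $1/8$ contains at least $\operatorname{Area}(w)/(2s)$ simplexes. For $G$ as in (F1), no computable function of $D$ bounds the least size of such a mesh over the feasible instances.

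*Proof.* Let $c$ be the constant in the alternation given by Theorem 3(iii). The function $u_1^{\mathrm I}-c$ has alternating signs at the alternation points. A simplex meets the segment in an interval on which this function is affine, so it contains at most two of those points. The last claim follows from (F2) and the bound on $D$. ∎

**Remark 2 (Application to the margins of [1]).** The margin condition in Corollary 2 is forced by Algorithm 1 of [1] in its natural use. Take $V=|x|^2/2$ and one mesh of $X$ in which $\hat X$ is a union of simplexes. Decompose the nominal derivative as $\sum_jx_j\tanh u_j$, using the bound $\tanh'\le1$.

Lemmas 2 and 3 of [1] then return an upper margin of $W$ that is at least four times each margin of $u_1$. At the vertex $(1/10,1/10)$ we have $W\ge-1/5$. Hence the test can pass only if both margins of $u_1$ are below $1/20$.

### 4.3 Answer to Problem 2: Joint design for control-affine systems

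If $\mu$ is affine in $u$ and $\sigma$ does not depend on $u$, the admissible inputs at each state form a convex set. Pointwise feasibility then yields a continuous controller [9]. The next theorem shows that the difficulty reappears in the choice of $V$.

Let $n=5$, $n_u=2$, and

$$
X=[-30,30]^5,\quad\hat X=\{x\in X:\|x\|_\infty\ge5\},\quad X_0=\{|x|\le16\},\quad B(x)=(x_2)_+^3\begin{bmatrix}0\\ I_2\end{bmatrix}.
$$

**Theorem 4 (Control-affine models that encode words).** Fix $G$. An algorithm maps each word $w$ to a polynomial drift $a$ with $a(0)=0$ and a rational $\sigma_0>0$ such that the following hold for $\mu=a(x)+B(x)u$, $u\in\mathbb R^2$.

(i) If $w=1$ in $G$, there is a design satisfying (1) for $\sigma_j\equiv2\sigma_0$. It can be taken with $V$ polynomial and $u=-B^\top\nabla V$.

(ii) If $w\ne1$ in $G$, no design satisfies (1) for $\sigma_j\equiv\sigma_0$.

*Proof.* See Appendix F. ∎

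**Corollary 3 (Robust control Lyapunov functions).** For $G$ as in (F1), Problem 2 is unsolvable for these models. Over the feasible instances, no computable function of $|w|$ bounds the least degree of a polynomial $V$ in a design satisfying (1).

*Proof.* The first claim follows as in Corollary 1. For a fixed degree, (F3) decides whether some polynomial $V$ satisfies (1), is positive on $\hat X$, and admits an input with $H<0$ at each point of $\hat X$. A partition of unity turns such a $V$ into a design. A computable degree bound would therefore decide the word problem. ∎

## 5 Demonstration with an explicit family

Large meshes already occur for a group with one relator. This example is analytical; we make no attempt to optimize the constants of the construction.

### 5.1 Plant system and setting

Use the model (4) with the Baumslag–Gersten group

$$
G=\langle a_1,a_2\mid(a_2^{-1}a_1a_2)^{-1}\,a_1\,(a_2^{-1}a_1a_2)\,a_1^{-2}\rangle .
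$$

The construction has $s=3$ slits and $M=67$. In this group, the largest area of a trivial word of length at most $N$ grows faster than every tower of exponentials of fixed height [24]. Let $w_N$ be a word attaining this area.

### 5.2 Results

The instance for $w_N$ has $O(N^4)$ data points and is feasible with $V=|x|^2/2$. By Theorem 3(i), a discontinuous controller that is constant on each of $O(N^2)$ cells achieves $W<0$.

A continuous controller also exists. By Corollary 2, every mesh that gives its first component margins below $1/8$ has at least $\operatorname{Area}(w_N)/6$ simplexes. No tower of exponentials of fixed height in the number of data bounds this quantity.

## 6 Conclusion

Second-order margins verify a given design, but no general algorithm can determine in advance how large a design family and mesh will be needed. For a given Lyapunov function, design with a gap is polynomial with one input or one state and undecidable otherwise. Joint design is undecidable even for control-affine systems.

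These results concern continuous static feedback. We have not settled joint design with one input, or joint design for control-affine systems with bounded inputs or a constant input matrix.

## Appendix A: Proof of Lemma 1

For each $a_j$, choose an isotopy $\Phi_t$ of the plane that starts at the identity and translates a small disk around $(4,0)$ along $a_j$. Choose it to be supported in $\{v_1>1\}$ and to fix the other punctures. For $a_j^{-1}$ use $\Phi_{1-t}\Phi_1^{-1}$, and for words concatenate these isotopies. Do the same in the left half-plane.

The time-one maps induce the required action. The isotopy $\Phi^\gamma_t$ fixes $0$ and carries $\Pi_0$ to $\Pi_\gamma(t)$. Composition with $(\Phi_t^\gamma)^{-1}$ is therefore a bijection from homotopies avoiding $\Pi_\gamma(t)$ to homotopies avoiding $\Pi_0$. This proves (i).

For (ii), write $\gamma=(g,g')$. Represent $c_+$ by a segment $p$ from $0$ to the small disk, followed by the boundary circle and by $p^{-1}$. The map $\Phi_1^\gamma$ is the identity on the disk. Hence

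$$
c_+^\gamma=\nu\,c_+\nu^{-1},\qquad\nu=\Phi_1^\gamma(p)\,p^{-1}.
$$

Filling in the mobile puncture defines a homomorphism $\Gamma_+\to F$ that kills $c_+$. The homotopy $\Phi_t^\gamma(p)$ shows that it sends $\nu$ to $g$.

Since $c_+$ belongs to a free basis, its centralizer is $\langle c_+\rangle$. Thus $c_+^\gamma$ determines the coset $\nu\langle c_+\rangle$, and hence $g$. Likewise $c_-^\gamma$ determines $g'$. Finally, every $c_+^\gamma$ has winding number $1$ about $(4,0)$, so none is the inverse of another. ∎

## Appendix B: Proof of Lemma 2

Let $\Lambda$ be the subgroup generated by $\gamma_1,\dots,\gamma_s$. Let $|\gamma|_\Lambda$ be word length in these generators, with $|\gamma|_\Lambda=\infty$ outside $\Lambda$.

We have $(g,g)(R_i,1)(g,g)^{-1}=(gR_ig^{-1},1)$, so $w=1$ in $G$ implies $\gamma_0\in\Lambda$. Conversely, in a product of $N$ generators and their inverses, the first coordinate arises from the second by inserting at most $N$ words $R_i^{\pm1}$. Hence $\gamma_0\in\Lambda$ implies that $w=1$ in $G$ and

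$$
\operatorname{Area}(w)\le|\gamma_0|_\Lambda. \tag{5}
$$

**Solvability.** Put $C_i:=\{h^{-1}h^{\gamma_i}:h\in\Gamma\}$. A conjugacy class $\mathcal K$ satisfies $\mathcal KS=S\mathcal K$ for every subset $S\subset\Gamma$. The identity

$$
c\,h^{-1}h^{\gamma_i}=(hc^{-1})^{-1}(hc^{-1})^{\gamma_i}\,c^{\gamma_i}
$$

gives $cC_i=C_ic^{\gamma_i}$ for every $c\in\Gamma$. Therefore

$$
\mathcal K\,C_1\cdots C_s=\mathcal K^{\gamma}\,C_1\cdots C_s
$$

for every class $\mathcal K$ and every $\gamma=\gamma_i$, and hence for every $\gamma\in\Lambda$. If $w=1$ in $G$, take $\gamma=\gamma_0$ and let $\mathcal K$ be the class of $b$. The left side contains $b$, so (2) has a solution.

**Size.** Suppose that (2) holds, and fix any finite $N$ with $0\le N\le|\gamma_0|_\Lambda$. Define a weight on $\Gamma_+\times\Gamma_-$ by

$$
e(c_+^\gamma,c_-^\gamma):=\min\{N,|\gamma|_\Lambda\},
$$

and let $e=0$ on all other pairs. Lemma 1(ii) makes this well defined. Acting by $\gamma_i$, $i\ge1$, changes $e$ by at most $1$.

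Let $\psi(h)$ be a sum over the pairs of adjacent syllables of $h$. For $p\in\Gamma_+$ and $p'\in\Gamma_-$, an occurrence of $pp'$ contributes $e(p,p')$, and an occurrence of $p'p$ contributes $-e(p^{-1},p'^{-1})$. Then

$$
\psi(h^{-1})=-\psi(h),\qquad|\psi(h^{\gamma_i})-\psi(h)|\le\operatorname{syl}(h),\qquad\psi(b)=0,\qquad\psi(b^{\gamma_0})=MN.
$$

The last two identities use Lemma 1(ii), by which the occurrences of type $p'p$ contribute zero. Moreover,

$$
|\psi(hh')-\psi(h)-\psi(h')|\le6N. \tag{6}
$$

Indeed, multiplication cancels a suffix of $h$ against its inverse in $h'$ and then merges at most one pair of syllables. The contributions inside the two cancelled parts are opposite. Apart from these, at most two adjacent pairs in each of $h$, $h'$, and $hh'$ are unmatched.

Move the right side of (2) to the left. This writes $1$ as a product of $2s+6$ factors: $b^{\gamma_0}$, $b^{-1}$, two conjugators with their inverses, and the elements $h_i^{-1}$ and $h_i^{\gamma_i}$. Repeated use of (6) gives

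$$
MN\le6N(2s+5)+\sum_i\operatorname{syl}(h_i).
$$

Since $M=12s+31$, we obtain $N\le\sum_i\operatorname{syl}(h_i)$. This holds for every permitted $N$, so $|\gamma_0|_\Lambda\le\sum_i\operatorname{syl}(h_i)<\infty$. Now apply (5). ∎

## Appendix C: Proof of Theorem 1

We use the unscaled set (3). Compactness, computability, and the claims about fibers follow from its definition. Vertical segments are oriented upward.

**Proof of (ii).** Let $L_w\ge1$ bound the speed of the punctures and the Lipschitz constant of $v_0$ on each component of $P$. We may take $L_w=O(1+|w|)$. For a suitable $c$, the hypothesis gives, for each $q\in\mathcal R$, a point $(q',v')\in E$ with

$$
\|q-q'\|_\infty\le\frac1{8L_w},\qquad\|v(q)-v'\|_\infty\le\frac18 .
$$

If $\operatorname{dist}(q,Z)\le1/2$, then $q'\notin\Omega$, and so

$$
\|v(q)-v_0(q)\|_\infty\le1/4. \tag{7}
$$

We claim that $v(q)\notin\Pi(q)$ whenever $q$ is outside the interiors of the blocks. There are three cases.

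- If $(q',v')$ belongs to the second set in (3), the segment $qq'$ misses the slits. The punctures move by at most $1/8$ along it, which leaves a clearance of at least $1/4$.
- If $v'=v_0(q')$ on a component of $P$ without a block, then $\|v(q)\|_\infty\le1/8$.
- If $v'=v_0(q')$ on a component with a block, then $\Pi(q)=\Pi_0$ and $v(q)$ is within $1/4$ of the image of $\beta$. When $q'$ is inside the block, this follows from (7).

Replace $v$ by $(1-\vartheta)v+\vartheta v_0$, where $\vartheta=(1-2\operatorname{dist}(q,Z))_+$. By (7), the claim remains true, and now $v=v_0$ on $Z$.

We move a vertical segment from left to right. At each step we apply Lemma 1(i) to rectangles on whose horizontal sides $v$ vanishes.

1. At $t=-6$, and hence at $t=-3$, the class of the segment is trivial. The parts below and above the left block therefore have classes $l$ and $l^{-1}$ for some $l$. They keep these classes up to $t=-2$, where the whole segment has class $lbl^{-1}$.
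2. Crossing $0\le t\le1$ changes the class to $\omega_0:=(lbl^{-1})^{\gamma_0}$.
3. At $t=4i$, let the whole segment have class $\omega_{i-1}$ and its upper half class $h_i$. Along the slit, the lower half keeps its class $\omega_{i-1}h_i^{-1}$, while the upper half changes to $h_i^{\gamma_i}$. The new class is $\omega_i=\omega_{i-1}h_i^{-1}h_i^{\gamma_i}$.
4. Step 1, applied from the right end, shows that $\omega_s=l'bl'^{-1}$ for some $l'$.

Thus (2) holds. By Lemma 2, $w=1$ in $G$ and $\operatorname{syl}(h_i)\ge\operatorname{Area}(w)/s$ for some $i$.

On the segment $\{4i\}\times[0,4]$, let $y_1$ be the first point at which $|v_1|=1$. Let $y_{j+1}$ be the first point after $y_j$ at which $v_1$ takes the opposite value. Suppose that this gives $N$ points. If $N=0$, the loop lies in a strip without punctures and $h_i=1$.

Otherwise, cut the loop at the last zero of $v_1$ before each of $y_2,\dots,y_N$. Every piece lies in $\{v_1>-1\}$ or in $\{v_1<1\}$. Closing a piece along the axis $v_1=0$ gives an element of $\Gamma_+$ or $\Gamma_-$. Hence $\operatorname{syl}(h_i)\le N$.

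On this segment, the modification of $v$ only shrank values of norm at most $1/4$. The original $v_1$ therefore alternates $N$ times with amplitude $1$, which becomes $1/8$ after scaling.

**Proof of (i).** Take a solution of (2) and set $v=v_0$ on $P$. Vertical lines at integer $t$ cut $\Omega$ into rectangles on whose horizontal sides $v_0$ vanishes. On the parts of these lines outside $P$, prescribe loops with the following classes:

- $l$ below and $l^{-1}$ above the component of the left block;
- $lbl^{-1}$ at $t=0$, and $\omega_0$ at $t=1,2$;
- $\omega_{i-1}h_i^{-1}$ below the component of slit $i$;
- $h_i$ above that component for $t\le4i$, and $h_i^{\gamma_i}$ for $t\ge4i+1$;
- $l'$ below and $l'^{-1}$ above the component of the right block.

Here the $\omega_i$ are defined by the formulas in steps 2 and 3. By those formulas and (2), the two vertical sides of each rectangle satisfy the condition of Lemma 1(i). Each rectangle can therefore be filled while avoiding $\Pi(q)$.

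Finally, over $\Omega$, push the values radially out of the open squares of radius $1/2$ around the punctures, and clip them to $[-8,8]^2$. These operations are continuous and fix the prescribed values on $P\cap\Omega$. The resulting graph lies in $E$. ∎

## Appendix D: Proof of Theorem 2

Evaluate $H$ to accuracy $\eta/8$ and compare the result with $-5\eta/8$. This declares a point *good* whenever $H\le-3\eta/4$, and only when $H\le-\eta/2$.

**One input.** Choose levels in $U$ with spacing at most $\tau$, including its endpoints. Choose one vertex $x_S$ in each simplex $S$. A *run* of $S$ is a maximal set of consecutive levels $t$ for which $(x_S,t)$ is good. A labeling of the vertices by levels is *valid* if the labels of each simplex lie in a single run of that simplex.

For a valid labeling, every point on the graph of its interpolation is within $\tau$ of a good point. Hence $W\le-\eta/2+L\tau\le-\eta/4$.

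Conversely, suppose that a continuous $u$ achieves $W\le-\eta$. Round its vertex values to the nearest levels. By the intermediate value theorem, each level between the extreme labels of $S$ is within $\tau$ of a value of $u$ on $S$. At that level $H(x_S,\cdot)\le-\eta+L\tau\le-3\eta/4$, so the labeling is valid.

We find a valid labeling by the propagation method for max-closed constraints [25].

1. Give every vertex the lowest level.
2. If some simplex has labels that are not in one run, find its lowest run whose top is at least its largest label. If there is no such run, report infeasibility.
3. Raise the labels of that simplex that lie below this run to the bottom of the run. Return to step 2.

The labels never exceed those of any valid labeling, because such a labeling must use the selected run or a higher one. Every pass raises at least one label. The procedure is therefore correct and stops after polynomially many passes.

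**One state.** Treat each component of $\hat X$ separately. Divide $U$ into boxes with sides at most $\tau$, so that each mesh interval carries a column of boxes. Search for a chain of boxes with good centers that leads from the first column to the last. Consecutive boxes must touch, and the column index must never decrease. This is reachability in a graph of polynomial size.

If a continuous $u$ achieves $W\le-\eta$, the boxes meeting its graph have good centers and contain such a chain.

Conversely, take a chain, repeating a box if it has only one. Move the centers within their columns so that their state coordinates increase strictly from one endpoint of the component to the other. Join them by segments. The result is a graph within $2\tau$ of good points, so $W\le-\eta/2+2L\tau\le-\eta/4$. ∎

## Appendix E: Proof of Theorem 3

Put $\delta=10^{-3}$ and

$$
\mathcal G:=\{(x,-2x+v):x\in X,\ (x-(1,1),v)\in\bar E_w\}.
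$$

Let $\ell=r/(3T+3)$, where the absolute integer constant $T$ is fixed below. The data are the points of $\delta\ell\,\mathbb Z^4$ within distance $\delta\ell$ of $\mathcal G$. They are computable by (F3), and there are $O(\ell^{-4})$ of them.

For a point $z$, let $P_z$ be the projection of $k(\cdot,z)$ onto the functions that vanish at the data. Then

$$
P_z(z)=\|P_z\|^2=1-k_D(z)^\top K^{-1}k_D(z)\le\sigma_{\rm gp}(z)^2 .
$$

A consistent plant has $g_j(z)=\langle g_j,P_z\rangle$, which proves the error bound stated after (4).

**Proof of (i) and (ii).** The number $\sigma_{\rm gp}(z)$ is the norm of the image of $k(\cdot,z)$ under a fixed linear contraction, namely the square root of the posterior covariance operator. Since $\|k(\cdot,z)-k(\cdot,z')\|\le|z-z'|/\ell$, the function $\sigma_{\rm gp}$ is $1/\ell$-Lipschitz. This gives the Lipschitz bound on $H$.

Each $z\in\mathcal G$ is within Euclidean distance $\delta\ell$ of a data point. Discarding the other data can only increase the variance, so

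$$
\sigma_{\rm gp}(z)^2\le1-\frac{e^{-\delta^2}}{1+\lambda}\le\delta^2+\lambda<10^{-4}.
$$

Let $(x,u)\in\mathcal G$ with $x\in\hat X$. Either $u=-2x$, or $x\in[1,2]^2$ and $u_1,u_2\le-1$. In both cases $x^\top\tanh u\le-0.19\|x\|_\infty$. Even with $\sigma$ doubled, the uncertainty term is at most $0.08\|x\|_\infty$. Hence $H\le-0.011$ at these points.

Nonempty fibers now give (i). If $w=1$ in $G$, Theorem 1(i) gives a continuous controller with graph in $\mathcal G$ and values in $[-8,8]^2$. Uniform approximation by a polynomial gives (ii).

**Proof of (iii).** Let $\varphi$ be the standard Gaussian density on $\mathbb R^4$. For any coefficient vector $\zeta$,

$$
\zeta^\top K\zeta=\int\Big|\sum_d\zeta_d\,e^{i\omega\cdot z_d/\ell}\Big|^2\varphi(\omega)\,d\omega\ge c_0|\zeta|^2 .
$$

The inequality follows by restricting the integral to $[-\pi/\delta,\pi/\delta]^4$ and applying Parseval's identity. The constant $c_0>0$ depends only on $\delta$.

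If $|z-z_d|\ge T\ell$ for all $d$, then

$$
|k_D(z)|^2\le e^{-T^2/2}\sup_{y\in\mathbb R^4}\sum_{j\in\delta\mathbb Z^4}e^{-|y-j|^2/2}.
$$

Fix $T$ so that the right side is at most $c_0/2$. Then $\|P_z\|^2\ge1/2$ for every such $z$.

Suppose that $z=(x,u(x))$ is such a point for some $x\in[1,2]^2$. The residuals

$$
g_j=-\tanh(u_j(x))\,P_z/\|P_z\|^2
$$

have norm at most $\sqrt2$ and vanish at the data. They make $x$ a closed-loop equilibrium of a consistent plant, contrary to the hypothesis.

Every point of the graph over $[1,2]^2$ is therefore within $(T+1)\ell$ of $\mathcal G$. The map defined by $v(x-(1,1)):=u(x)+2x$ thus has its graph within $3(T+1)\ell=r$ of $E_w$. Theorem 1(ii) applies. Since $x_1$ is constant on vertical segments, the alternation of $v_1$ is an alternation of $u_1$. ∎

## Appendix F: Proof of Theorem 4

**Construction.** Write $x=(z,\xi)\in\mathbb R^3\times\mathbb R^2$, $(x_1,x_2)=\rho(\cos\theta,\sin\theta)$, and $q=(\rho,x_3)$. Thus $|q|=|z|$. Let $E$ now denote $\bar E_w$ with its square translated to $Q=[9,10]\times[0,1]$.

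Choose a $C^2$ function $d(q,\xi)$ with values in $[0,1]$ and $|\nabla d|=O(1/r)$ such that, for $\|\xi\|_\infty\le30$:

- $d=0$ if $\operatorname{dist}((q,\xi),E)\le r/4$ or $\operatorname{dist}(q,Q)\ge2$;
- $d=1$ if $\operatorname{dist}((q,\xi),E)\ge r/2$ and $\operatorname{dist}(q,Q)\le1$.

A computable choice is the sum of those tensor cubic B-splines with knot spacing $r/20$ whose supports meet the second set. Wherever $d\neq0$, we have $7\le\rho\le12$ and $|q|^2\le153$.

Let $\alpha=c_1r^2$, where $c_1>0$ is a sufficiently small absolute rational constant, and let $\kappa=1000/\alpha$. Put

$$
p_3=(-x_1)_+^3(-x_2)_+^3,\qquad p_4=(x_1)_+^3(-x_2)_+^3 .
$$

Define $\dot x=a^*(x)+B(x)u$ by

$$
\dot z=(-x_2,x_1,0)-\alpha(1-p_3d)\,z,\qquad\dot\xi=-(\alpha+\kappa p_4)\,\xi+(x_2)_+^3u. \tag{8}
$$

Then $\dot\theta=1$ and $\dot q=-\alpha(1-p_3d)q$. The input sets $\xi$ in the upper half-plane. In the third quadrant, a pair $(q,\xi)$ far from $E$ pushes $q$ outward. In the fourth quadrant, $\xi$ is strongly damped.

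By Weierstrass's theorem and (F3), we can find a rational polynomial $a$ with $a(0)=0$ and $\|a-a^*\|_\infty\le\alpha/10$ on $X$. Set $\sigma_0=\alpha/5$. It suffices to prove (i) for $a^*$ with uncertainty $\alpha/2$, and (ii) for $a^*$ with uncertainty $\alpha/10$.

**Proof of (i).** By Theorem 1(i) and smoothing, there is a smooth $v:\mathbb R^2\to\mathbb R^2$ with $|v|\le2$ whose graph is within $r/8$ of $E$. Put $e=\xi-v(q)$, and define the subadditive operator

$$
\mathcal D\phi:=\nabla\phi^\top a^*+\tfrac\alpha2\|\nabla\phi\|_1 .
$$

Let $M_v>0$ bound $\mathcal D|e|^2$ on the part of $X$ where $\operatorname{dist}(q,Q)\le2$. Choose the following nonnegative $C^1$ functions.

- $\chi_Q(q)\le1$ equals $1$ within distance $2$ of $Q$ and vanishes beyond distance $3$.
- $C(\theta)$ is independent of $w$. It vanishes on $[0,1]\cup[3\pi/2,2\pi]$, is nondecreasing on $[1,2]$, and is nonincreasing on $[2,3\pi/2]$. On $[\pi,3\pi/2]$ it satisfies $-C'=306\cdot12^6\,|\sin\theta\cos\theta|^3$.
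- $A(\theta)\le1$ vanishes outside $[1/2,3]$ and equals $1$ on $[1,2]$. It satisfies $A'\le-(128M_v/r^2)A$ wherever $\theta>2$ and $A<1/2$. A short descent with a quadratic tail has this property.

Set $V=V_0+V_1+V_2$, where

$$
V_0=|z|^2+(|\xi|-2)_+^2,\qquad V_1=A\chi_Q|e|^2,\qquad V_2=\alpha Cd .
$$

We have $\sqrt{V_0}\ge|x|-2$. Hence $V\ge9$ on $\hat X$ and $V\ge784$ on $\partial X$. On $X_0$ we have $V\le256+324+1$. Thus (1) holds.

On $\hat X$, the identity $|\nabla V_0|=2\sqrt{V_0}$ and the bound $\sqrt{V_0}\ge3$ give

$$
\mathcal DV_0\le-\alpha V_0+2\alpha p_3d\,|z|^2 .
$$

Since $Cp_4=0$, we also have $\mathcal DV_2\le\alpha C'd+O(\alpha^2/r)$. The choices of $C$ and $c_1$ therefore yield

$$
\mathcal DV_0+\mathcal DV_2\le-8\alpha+\alpha(C')_+\,d. \tag{9}
$$

We claim that $\mathcal DV\le-8\alpha$ at every point of $\hat X$ where $B^\top\nabla V=0$.

*Case $V_1=0$.* Then $\nabla V_1=0$, because $V_1\ge0$. If both $C'>0$ and $d>0$, then $A=\chi_Q=1$, so $e=0$. But $d=0$ when $e=0$. The last term of (9) therefore vanishes, and the claim follows.

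*Case $V_1>0$.* Then $x_2>0$, so $\nabla_\xi V=0$. The convex function $(|\xi|-2)_+^2$ is minimal at $v(q)$, so its gradient has nonnegative inner product with $e$. Taking the inner product of $\nabla_\xi V=0$ with $e$ gives

$$
0<2A\chi_Q|e|^2\le\alpha C\,|\nabla_\xi d|\,|e| .
$$

Hence $C>0$ and $\nabla_\xi d\ne0$, and the latter forces $d>0$. It follows that $\theta>1$, that $\chi_Q=1$ nearby, and that $|e|\ge r/8$. Consequently $A=O(\alpha/r^2)<1/2$, so $\theta>2$ and $C'\le0$. Moreover,

$$
\mathcal DV_1\le\tfrac12A'|e|^2+AM_v\le0 .
$$

Together with (9), this proves the claim.

By compactness, $\mathcal DV-N|B^\top\nabla V|^2<0$ on $\hat X$ for some $N>0$. Thus $NV$ and $u=-B^\top\nabla(NV)$ form a design. All the inequalities are strict, so they persist when $NV$ is approximated by a polynomial in the $C^1$ norm.

**Proof of (ii).** Suppose that $w\ne1$ in $G$ and that a design satisfies (1). Since $\hat X$ is compact, we may replace its controller by a smooth one.

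Start the undisturbed closed loop (8) at $\theta=0$, $\xi=0$, and a point $q$ of

$$
Q':=\{tq':q'\in Q,\ t\ge1,\ |tq'|\le16\}.
$$

Up to time $2\pi$, the point $q$ moves along its ray by $O(\alpha)$. Hence $\rho\ge8$ and $\|x\|_\infty>5$. The function $V$ decreases, so (1) keeps the trajectory inside $X$.

Let $v(q)$ be the value of $\xi$ at time $\pi$, and let $J(q)\,q$ be the value of $q$ at time $2\pi$. Both $v$ and $J$ are continuous, and

$$
\log J(q)=\alpha\Big(-2\pi+\int_\pi^{3\pi/2}p_3\,d\;\mathrm dt\Big).
$$

By Theorem 1(ii), some $q^*\in Q$ satisfies $\operatorname{dist}((q^*,v(q^*)),E)>r$. During $[\pi,3\pi/2]$, the pair $(q,\xi)$ on its trajectory stays within $O(\alpha)\le r/2$ of $(q^*,v(q^*))$. Thus $d=1$ on this interval, and

$$
\log J(q^*)\ge\alpha(-2\pi+8^6/12)>0 .
$$

At the point of norm $16$ on the same ray, $d=0$ throughout, so $J<1$. The intermediate value theorem gives a point $q\in Q'$ with $J(q)=1$.

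Follow the trajectory of this $q$. Since $\int_{3\pi/2}^{7\pi/4}p_4\,\mathrm dt\ge1$, at time $7\pi/4$ we have $|\xi|\le43e^{-\kappa}\le\alpha/20$. Now apply a disturbance of norm $\alpha/10$ directed against $\xi$. It brings $\xi$ to zero within time $1/2<\pi/4$. Remove the disturbance at that moment, so that $\xi$ stays zero until time $2\pi$.

This does not change $z$, because $p_3=0$ in the fourth quadrant. We have obtained a closed trajectory in $\hat X$ under an admissible disturbance. Along it $\dot V\le W<0$ almost everywhere, which is impossible. ∎

## References

[1] Y. Ito and K. Fujimoto, "Second-order sampling-based stability guarantee for data-driven control systems," arXiv:1707.06240.

[2] F. Berkenkamp, R. Moriconi, A. P. Schoellig, and A. Krause, "Safe learning of regions of attraction for uncertain, nonlinear systems with Gaussian processes," *Proc. IEEE CDC*, 2016.

[3] F. Berkenkamp, M. Turchetta, A. P. Schoellig, and A. Krause, "Safe model-based reinforcement learning with stability guarantees," *Proc. NeurIPS*, 2017.

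[4] S. Gao, J. Avigad, and E. M. Clarke, "Delta-decidability over the reals," *Proc. LICS*, 2012.

[5] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," *Proc. HSCC*, 2017.

[6] E. D. Sontag and H. J. Sussmann, "Remarks on continuous feedback," *Proc. IEEE CDC*, 1980.

[7] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[8] W. Jongeneel, M. Scolamiero, and K. H. Johansson, "On necessary conditions for feedback stabilizability when the control space is a fiber bundle," arXiv:2611.12143.

[9] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Anal.* 7, 1983.

[10] G. Barkai and I. Shames, "On the NP-hardness of unconstrained static output feedback stabilization," arXiv:2609.38728.

[11] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636.

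[12] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, and U. Wagner, "Extendability of continuous maps is undecidable," arXiv:1302.2370.

[13] P. Franek and M. Krčál, "Robust satisfiability of systems of equations," arXiv:1402.0858.

[14] E. Gafni and E. Koutsoupias, "Three-processor tasks are undecidable," *SIAM J. Comput.* 28, 1999.

[15] K. A. Mihailova, "The occurrence problem for direct products of groups," *Dokl. Akad. Nauk SSSR* 119, 1958.

[16] A. Yu. Olshanskii and M. V. Sapir, "Length and area functions on groups and quasi-isometric Higman embeddings," *Internat. J. Algebra Comput.* 11, 2001.

[17] B. Farb and D. Margalit, *A Primer on Mapping Class Groups*, Princeton University Press, 2012.

[18] R. Brooks, "Some remarks on bounded cohomology," in *Riemann Surfaces and Related Topics*, Princeton University Press, 1981.

[19] E. Liberman and M. Teicher, "The Hurwitz equivalence problem is undecidable," arXiv:math/0511153.

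[20] A. Nabutovsky, "Non-recursive functions, knots 'with thick ropes,' and self-clenching 'thick' hyperspheres," *Comm. Pure Appl. Math.* 48, 1995.

[21] R. C. Lyndon and P. E. Schupp, *Combinatorial Group Theory*, Springer, 1977.

[22] M. R. Bridson, "The geometry of the word problem," in *Invitations to Geometry and Topology*, Oxford University Press, 2002.

[23] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

[24] S. M. Gersten, "Dehn functions and $l_1$-norms of finite presentations," in *Algorithms and Classification in Combinatorial Group Theory*, Springer, 1992.

[25] P. G. Jeavons and M. C. Cooper, "Tractable constraints on ordered domains," *Artificial Intelligence* 79, 1995.
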